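# Repeated Optimal Stopping with Unobserved Profits: Which Objectives Admit $\sqrt T$ Regret?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated optimal stopping model of Harada, Kawase, and Sumita, the profit may depend on values that arrive after the stop, and semi-bandit feedback hides exactly those values. A learner who aims for the largest value is therefore not told whether it succeeded. We ask which objectives can still be learned with regret $O(\sqrt T)$ over $T$ rounds.

First, we show that best choice and last success can. We give a polynomial-time algorithm with regret at most $C\sqrt T$, where $C$ is an absolute constant, independent of the number $n$ of values. It covers the adversarial order, random order, and i.i.d. models, and for last success it allows an arbitrary unknown order distribution. The earlier bounds require full feedback and are $O(\sqrt{nT\log T})$ for adversarial order and exponential in $n$ for random order.

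Second, we classify all objectives that depend only on the rank of the accepted value. For adversarial order, distinct values, and $n\ge3$, the minimax regret is $\Theta(\sqrt T)$ for selecting the largest or the smallest value, and $\Theta(T^{2/3})$ for every other nonconstant objective.

## 1 Introduction

An employer fills the same post every season, interviewing applicants one at a time in the hope of hiring the best. The interviews end with the hire, so the employer does not find out whether a better applicant was still waiting. Information about late applicants can be obtained only by turning down early ones.

Harada, Kawase, and Sumita [10] define a model that contains this situation. Their profit functions include best choice and last success, which depend on the entire sequence, and their semi-bandit feedback reveals only the prefix up to the stop. They do not study the two together: their semi-bandit result concerns the prophet inequality, and their regret upper bounds use full feedback.

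We study this combination. Giving up $T^{2/3}$ rounds to watch entire sequences yields regret $O(T^{2/3})$ for any profit function under adversarial order. For every rank objective except best choice and its mirror image, we show that this rate cannot be improved. For best choice and last success, however, hiding the profit costs only a constant factor.

### 1.1 Settings

An instance is $\mathbf D=(D_1,\dots,D_n;\Pi)$. The values $Y_j\sim D_j$ lie in $[0,1]$, the order $\pi\sim\Pi$ is a permutation of $[n]$, and all of these are independent. At position $i$, an online algorithm sees the label $\pi(i)$ and the value $X_i=Y_{\pi(i)}$, and it irrevocably accepts or rejects. Accepting position $i$ ends the round with profit $p(\mathbf X,i)\in[0,1]$, where $p$ is known. Accepting nothing yields $p(\mathbf X,n+1)=0$. All functions are assumed measurable.

We consider the following profit functions.

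- **Best choice:** $p^{\rm best}(\mathbf x,i)=\mathbf 1\{x_i=\max_jx_j\}$. As in [10], a tie for the maximum counts as a win.
- **Last success:** $p^{\rm ls}(\mathbf x,i)=\mathbf 1\{x_i=1\text{ and }x_j\ne1\text{ for all }j>i\}$.
- **Rank objectives:** $p^v(\mathbf x,i)=v_r$, where $r=1+|\{j:x_j>x_i\}|$. We normalize $v\in[0,1]^n$ so that $\min_rv_r=0$ and $\max_rv_r=1$.

In the *adversarial order* model, $\Pi$ is the point mass at the identity. The *i.i.d.* model is its special case $D_1=\dots=D_n$. In the *random order* model, $\Pi$ is uniform. In the *forward-backward* model, it is uniform over the identity and its reverse. An instance is *tie-free* if its values are almost surely distinct.

### 1.2 Feedback and Regret

The same instance is played for $T$ independent rounds, and $D_1,\dots,D_n$ are unknown. Before round $t$, the learner chooses an online algorithm $h_t$. Under *semi-bandit feedback*, it observes the labels and values up to the accepted position, or all of them if it accepts nothing. The profit is not reported. Under *full feedback*, it observes the entire sequence after each round.

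Let $h(\mathbf D)$ be the expected profit of $h$, and let $\mathrm{Opt}(\mathbf D)=\sup_hh(\mathbf D)$ be the optimal online profit. The regret is
$$
\mathrm{Regret}=\mathbb E\sum_{t=1}^T\bigl(\mathrm{Opt}(\mathbf D)-h_t(\mathbf D)\bigr).
$$
The *minimax regret* of a class of instances is the infimum over learners of the worst-case regret on that class. Feedback is semi-bandit unless stated otherwise.

### 1.3 Related Work

The closest work is [10]. Under full feedback, it obtains regret $O(\sqrt{\kappa T\log T})$ for best choice and last success, together with a per-round guarantee against a baseline. Here $\kappa=n$ for adversarial order, $\kappa=n2^{n-1}$ for random order, and $\kappa=O(n!)$ in general. It also proves an $\Omega(\sqrt T)$ lower bound for best choice with two i.i.d. values.

Limited feedback has been studied extensively for the prophet inequality, where the profit is the accepted value. Gatmiry et al. [8] obtained regret $\tilde O(n^3\sqrt T)$, even with bandit feedback. Semi-bandit bounds of $\tilde O(n\sqrt T)$ [1] and $\tilde O(\sqrt{nT})$ [16] followed. Wang [20] recently reached $O(\sqrt T\log^2(nT))$, complementing the $n$-independent sample complexity of Jin et al. [14]. Hu and Ghuge [13] treat general monotone problems under the assumption that the reward is determined by the observed values. Harada et al. [11] treat nonmonotone problems such as stopping with loss aversion, whose utility is again computed from observed values. We know of no earlier $\tilde O(\sqrt T)$ semi-bandit bound for best choice or last success.

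For known distributions, comparing the current candidate with the next one is a classical method [7]. It underlies the Gilbert–Mosteller rule [9] and Bruss's odds theorem [5]; see Nuti [17] for nonidentical distributions in random order. Paindaveine [19] studies last success when an unknown success probability is estimated within a single sequence.

The rates $\sqrt T$ and $T^{2/3}$ are familiar from partial monitoring [4, 6], and Lemma 9 is the standard costly-observation argument from that literature. Our algorithm borrows phased elimination [3] and horizon-dependent confidence levels [2] from multi-armed bandits.

### 1.4 Hardness Results

Consider the *postdoc problem*, in which the goal is to select the second-largest value. Let $X_1=0.4$, $X_2=0.6$, and $X_3\in\{0,1\}$. The third value decides which of the first two wins, but the learner can see it only by rejecting both.

This example might suggest that the difficulty comes from a nonmonotone objective. Our classification shows otherwise.

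**Theorem 1.** *Fix $n\ge3$ and a rank objective $p^v$. The minimax regret over tie-free adversarial order instances is*

1. *$\Theta(\sqrt T)$ if $v=(1,0,\dots,0)$ or $v=(0,\dots,0,1)$;*
2. *$\Theta(T^{2/3})$ otherwise, with constants that may depend on $n$ and $v$.*

The second case includes selecting one of the top two values and minimizing the expected rank. Both objectives satisfy the monotonicity properties (P1) and (P2) of [10]. It also includes arbitrarily small perturbations of best choice. The theorem is proved in Section 4.

### 1.5 Positive Results

Call $\Pi$ *stable* if the following holds for all $1\le i\le k<n$ and every prefix $\tau_{\le k}$ of positive probability: the relative order of the labels outside $\tau_{\le k}$ has the same distribution given $\pi_{\le i}=\tau_{\le i}$ as given $\pi_{\le k}=\tau_{\le k}$. All four models of Section 1.1 are stable.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that either*

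1. *$p=p^{\rm best}$ and $\Pi$ is known and stable, or*
2. *$p=p^{\rm ls}$ and $\Pi$ is arbitrary and unknown.*

*Then the algorithm of Section 3.1 has regret at most $C\sqrt T$ under semi-bandit feedback, for all $n$, $T$, and $D_1,\dots,D_n$.*

Ties are allowed. The algorithm uses $\mathrm{poly}(n,T)$ arithmetic operations for last success, and for best choice in each of the four models. Section 4 shows that the rate is optimal for both profit functions.

| Problem | Full feedback [10] | Semi-bandit feedback (Theorem 2) |
|---|---|---|
| Best choice, adversarial order or i.i.d. | $O(\sqrt{nT\log T})$ | $O(\sqrt T)$ |
| Best choice, random order | $O(\sqrt{n2^nT\log T})$ | $O(\sqrt T)$ |
| Last success, adversarial order | $O(\sqrt{nT\log T})$ | $O(\sqrt T)$ |
| Last success, general order | $O(\sqrt{n!\,T\log T})$ | $O(\sqrt T)$ |

*Table 1: Regret bounds. Those of [10] also carry a baseline guarantee, which we discuss in Corollary 8.*

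The proof rests on a special feature of these two objectives. Waiting for the next candidate turns a win into a loss exactly when there is no next candidate, and in that case the learner sees the entire sequence. An algorithm that accepts nothing with probability $q$ collects $m\approx qt$ complete observations in $t$ rounds. We show that the uncertainty in all its rejections together then costs about $\sqrt{q/m}\approx1/\sqrt t$, however small $q$ is and however large $n$ is.

## 2 Preliminaries

Throughout Sections 2 and 3, we assume one of the two settings of Theorem 2.

### 2.1 Candidates and Closed Regions

For best choice, position $i$ is a *candidate* if $x_i\ge x_j$ for all $j<i$. For last success, it is a candidate if $x_i=1$. Only candidates can win.

Write $U_i=(\mathbf X_{\le i},\pi_{\le i})$. A *candidate history* is a pair $u=(\mathbf x_{\le i},\tau_{\le i})$ whose last position is a candidate and whose order prefix has positive probability. Its values need not lie in the supports of the distributions.

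Fix such a history and draw the rest of the sequence from $\mathbf D$. Let $i^+$ be the next candidate, with $i^+=n+1$ if there is none. Define
$$
s(u)=\Pr[i^+=n+1],\qquad w(u)=\Pr[p(\mathbf X,i)=0,\ p(\mathbf X,i^+)=1],
$$
$$
\Delta(u)=\sqrt{s(u)}-\sqrt{w(u)}.
$$

**Lemma 3.** *Let $u'$ be a candidate history that extends a candidate history $u$. If $\Delta(u)>0$, then $\Delta(u')\ge\Delta(u)$.*

A set $A$ of candidate histories is a *closed region* if it contains every candidate history that extends one of its members. Let $h_A$ be the algorithm that accepts the first candidate whose history lies in $A$, and let
$$
q(A)=\Pr[h_A\text{ accepts nothing}].
$$
In what follows, sums over $i$ range over the candidate positions of the entire sequence. Put
$$
\mathrm{Early}(A)=\mathbb E\sum_{i:\,U_i\in A}(w-s)^+(U_i),\qquad
\mathrm{Late}(A)=\mathbb E\sum_{i:\,U_i\notin A}(s-w)^+(U_i).
$$

**Lemma 4.** *Every closed region $A$ satisfies*
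$$
\mathrm{Opt}(\mathbf D)-h_A(\mathbf D)\le\mathrm{Early}(A)+\mathrm{Late}(A)
\qquad\text{and}\qquad \mathrm{Late}(A)\le q(A).
$$

Both lemmas are proved in Appendix A.

### 2.2 Concentration Bound

Suppose that we have $m$ samples from each $D_j$, all independent, and let $\hat D_j$ be their empirical distribution. Let $\hat s,\hat w,\hat\Delta$ denote $s,w,\Delta$ for the instance $(\hat D_1,\dots,\hat D_n;\Pi)$. For last success, these quantities do not involve $\Pi$.

**Lemma 5.** *For each fixed candidate history $u$ and each $y\ge0$, each of the events*
$$
\hat\Delta(u)-\Delta(u)\ge y/\sqrt m\qquad\text{and}\qquad\hat\Delta(u)-\Delta(u)\le-y/\sqrt m
$$
*has probability at most $2e^{-y^2/4}$.*

The proof, in Appendix B, combines Hoeffding's averaging argument [12] with a square-root tail bound in the style of Okamoto [18].

## 3 General Result

### 3.1 Acceptance Rule

The learner starts from $A_0=\emptyset$, so it initially accepts nothing. For $k=0,1,\dots,K=\lfloor\log_2T\rfloor$, let
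$$
\ell_k=2^k,\qquad\theta_k=\sqrt{8\ln(2T/\ell_k)}\ge1.
$$
Call a round *empty* if nothing is accepted in it. Phase $k$ has three steps.

1. **Count.** Play $h_{A_k}$ for $\ell_k$ rounds. Let $m_k$ be one plus the number of empty rounds among them.
2. **Collect.** Keep playing $h_{A_k}$ until $m_k$ further empty rounds have occurred. For each label $j$, form $\hat D_j$ from the first $m_k$ values of that label observed in this step, including those observed in nonempty rounds.
3. **Update.** Set $A_{k+1}=A_k\cup\{u:\hat\Delta(u)>\theta_k/\sqrt{m_k}\}$.

The learner halts after round $T$. These phases suffice because $\sum_{k\le K}\ell_k\ge T$. Every $A_k$ is closed, by Lemma 3 applied to the empirical instances. Appendix C explains how to evaluate the tests.

### 3.2 Regret Bound

The next lemma links the rejections of an algorithm to the rate at which it collects data. It is the reason why $n$ does not appear in the regret.

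**Lemma 6.** *Every closed region $A$ satisfies*
$$
\mathbb E\sum_{i:\,U_i\notin A}\sqrt{s(U_i)}\le3\sqrt{q(A)}.
$$

*Proof.* Let $L$ be the last candidate. Every event involving $L$ below includes the condition that a candidate exists. We first show that
$$
\Pr[s(U_L)\le\sigma]\le2\sigma\qquad(\sigma\ge0).\tag{1}
$$

Condition on $\pi$, and let $\mathbf X'$ be an independent sequence with the same order and with last candidate $L'$. Let $E$ be the event in (1), and let $E'$ be the corresponding event for $\mathbf X'$.

Suppose that $(X'_{L'},L')\le(X_L,L)$ lexicographically. Then the spliced sequence $(\mathbf X_{\le L},\mathbf X'_{>L})$ has no candidate after $L$. For last success, this holds because $L'\le L$. For best choice, $L'$ is the last position attaining the maximum of $\mathbf X'$, so $X'_k<X_L$ for every $k>L$.

Given $(\mathbf X,\pi)$, the spliced sequence has no candidate after $L$ with probability $s(U_L)$, since this event does not depend on the order of the remaining labels. By symmetry,
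$$
\Pr[E\mid\pi]^2\le2\Pr\bigl[E,\ E',\ (X'_{L'},L')\le(X_L,L)\bigm|\pi\bigr]\le2\sigma\Pr[E\mid\pi].
$$
This proves (1). In particular, $s(U_L)>0$ almost surely when $L$ exists.

At a candidate $i$, we have $\Pr[L=i\mid U_i]=s(U_i)$. Moreover, if $U_L\notin A$, then $h_A$ accepts nothing, because $A$ is closed. Hence
$$
\begin{aligned}
\mathbb E\sum_{i:\,U_i\notin A}\sqrt{s(U_i)}
&=\mathbb E\bigl[s(U_L)^{-1/2}\,\mathbf 1\{U_L\notin A\}\bigr]\\
&\le\int_0^\infty\min\{q(A),2/y^2\}\,dy=2\sqrt{2q(A)}.\qquad\blacksquare
\end{aligned}
$$

Next, we bound the cost of a single test by a multiple of $\sqrt{s/m}$.

**Lemma 7.** *Fix a candidate history $u$, a sample size $m$, and $\theta\ge1$. Omitting the argument $u$, we have*
$$
(s-w)^+\Pr[\hat\Delta\le\theta/\sqrt m]\le6\theta\sqrt{s/m},\tag{2}
$$
$$
(w-s)^+\Pr[\hat\Delta>\theta/\sqrt m]\le8e^{-\theta^2/8}\sqrt{s/m}.\tag{3}
$$

The proof is in Appendix B. We can now bound the regret without any union bound over histories.

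*Proof of Theorem 2.* For the analysis, let the process run past round $T$ until phase $K$ ends. Write $q_k=q(A_k)$. If $q_k=0$, then phase $k$ never ends, and we define all later regions to equal $A_k$. In that case $\mathrm{Late}(A_k)=0$ by Lemma 4.

**The samples are independent.** Condition on the past up to the end of the counting step of phase $k$, and assume $q_k>0$. Generate the collection step from an infinite i.i.d. list for each label, reading the next entry of list $j$ whenever label $j$ is revealed. This gives the correct distribution, because whether a value is revealed does not depend on that value.

The step ends almost surely. Each empty round reveals every label, so at least $m_k$ entries of each list have been read by then. The retained samples are therefore the first $m_k$ entries of the lists, and Lemma 7 applies conditionally on $(A_k,m_k)$.

**One phase.** Given $A_k$, the variable $m_k-1$ is binomial with parameters $\ell_k$ and $q_k$. Thus
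$$
\mathbb E[1/m_k\mid A_k]=\frac{1-(1-q_k)^{\ell_k+1}}{(\ell_k+1)q_k}\le\frac1{\ell_kq_k},
$$
and Jensen's inequality gives $\mathbb E[\sqrt{q_k/m_k}\mid A_k]\le1/\sqrt{\ell_k}$.

Apply Lemma 7 at each candidate history outside $A_k$ along an independent sequence, and sum using Lemma 6. Since $e^{-\theta_k^2/8}=\ell_k/(2T)$, we obtain
$$
\mathbb E[\mathrm{Late}(A_{k+1})]\le\frac{18\theta_k}{\sqrt{\ell_k}},\qquad
\mathbb E[\mathrm{Early}(A_{k+1})-\mathrm{Early}(A_k)]\le\frac{12\sqrt{\ell_k}}T.\tag{4}
$$
The event $q_k=0$ contributes zero to both expectations.

**All phases.** The quantity $\mathrm{Early}(A_k)$ starts at zero and is nondecreasing in $k$. By (4), its total contribution over $T$ rounds is at most
$$
T\,\mathbb E[\mathrm{Early}(A_K)]\le12\sum_{k<K}2^{k/2}=O(\sqrt T).
$$

Given $A_k$ with $q_k>0$, the expected length of phase $k$ is
$$
\ell_k+\mathbb E[m_k\mid A_k]/q_k=2\ell_k+1/q_k.
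$$
By (4) and the bound $\mathrm{Late}(A_k)\le q_k\le1$, the total contribution of the terms $\mathrm{Late}(A_k)$ is at most
$$
\sum_{k=0}^K\bigl(1+2\ell_k\,\mathbb E[\mathrm{Late}(A_k)]\bigr)\le K+3+72\sum_{k<K}\theta_k\sqrt{\ell_k}.
$$
Substituting $j=K-k$ bounds the last sum by
$$
\sqrt T\sum_{j\ge1}2^{-j/2}\sqrt{8(j+2)\ln2}=O(\sqrt T).
$$
Lemma 4 completes the proof. $\blacksquare$

### 3.3 Baseline Guarantees

Theorem 2 gives no per-round guarantee against a baseline. Under full feedback, we can add one by using the hold-out comparison of [10].

**Corollary 8.** *Assume full feedback and either setting of Theorem 2. Let $g_t$ be any baseline built from the first $t-1$ samples, and fix $c\ge1$. There is a learner with regret $O(\sqrt{cT\log T})$, independent of $n$, such that for every $t$,*
$$
\Pr\bigl[h_t(\mathbf D)\ge g_{\lfloor(t+1)/2\rfloor}(\mathbf D)\bigr]\ge1-t^{-c}.
$$

Taking $c=\kappa$ recovers the regret and failure probability of [10] for these problems. A constant $c$ removes the dependence on $n$. The proof is in Appendix D.

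## 4 Lower Bound

This section concerns adversarial order. A *segment* is a family of finitely supported instances $(\mathbf D^\lambda)_{\lambda\in[0,1]}$ that differ only in one distribution $D_j^\lambda=\lambda P+(1-\lambda)Q$. There are finitely many deterministic algorithms on these supports, and each has an expected profit that is affine in $\lambda$. Hence $\lambda\mapsto\mathrm{Opt}(\mathbf D^\lambda)$ is convex and piecewise linear.

A *kink* is a point $\lambda_0\in(0,1)$ at which this function is not differentiable. It is *hidden* if every optimal deterministic algorithm for $\mathbf D^{\lambda_0}$ almost surely stops before position $j$.

**Lemma 9.** *A segment with a kink has minimax regret $\Omega(\sqrt T)$, even under full feedback. If the kink is hidden, then its minimax regret under semi-bandit feedback is $\Omega(T^{2/3})$.*

**Proposition 10.** *Let $n\ge3$ and $v\notin\{(1,0,\dots,0),(0,\dots,0,1)\}$. Then $p^v$ has a tie-free segment with a hidden kink.*

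**Proposition 11.** *Under adversarial order, every profit function admits semi-bandit regret $O(n^2T^{2/3})$.*

These statements are proved in Appendices E, F, and G.

*Proof of Theorem 1.* The second case follows from Lemma 9 and Propositions 10 and 11.

For best choice, Theorem 2 gives the upper bound. For the lower bound, let $X_1=1/2$, and let $X_2$ equal $1$ with probability $\lambda$ and $1/4$ otherwise. Let the remaining values be distinct constants below $1/4$. Then $\mathrm{Opt}(\mathbf D^\lambda)=\max\{\lambda,1-\lambda\}$, so Lemma 9 applies. On tie-free instances, the map $x\mapsto1-x$ transfers both bounds to $v=(0,\dots,0,1)$. $\blacksquare$

The same best-choice instance works for $n=2$. For last success, take $X_1=1$, $X_2\sim\mathrm{Ber}(\lambda)$, and all other values zero. The optimum is again $\max\{\lambda,1-\lambda\}$. Thus Theorem 2 is tight for both profit functions and every $n\ge2$, and full feedback would not improve its rate.

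## A Proofs of Lemmas 3 and 4

### A.1 Proof of Lemma 3

Let $R$ be the set of labels that have not appeared in $u$. Since $\Delta(u)>0$, we have $s(u)>0$. It suffices to show that passing from $u$ to $u'$ cannot decrease $s$ or increase $w/s$, because
$$
\Delta=\sqrt s\,\bigl(1-\sqrt{w/s}\bigr).
$$

For last success,
$$
s(u)=\prod_{j\in R}\Pr[Y_j\ne1],\qquad\frac{w(u)}{s(u)}=\sum_{j\in R}\frac{\Pr[Y_j=1]}{\Pr[Y_j\ne1]}.
$$
Both claims follow because $R$ shrinks.

For best choice, let $x$ be the last value of $u$. Then $s(u)=\prod_{j\in R}\Pr[Y_j<x]$. In $u'$, the set $R$ is smaller and $x$ is at least as large, so $s$ does not decrease.

For a nonempty set $J\subseteq R$, let $\gamma_u(J)$ be the probability of the following event: all labels in $J$ have values at least $x$, and the earliest of them has a value that exceeds $x$ and is maximal within $J$. Partitioning according to $J=\{j\in R:Y_j\ge x\}$ gives
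$$
\frac{w(u)}{s(u)}=\sum_{\emptyset\ne J\subseteq R}\frac{\gamma_u(J)}{\prod_{j\in J}\Pr[Y_j<x]}.
$$
Passing to $u'$ removes some terms. For each remaining term, stability preserves the distribution of the relative order of $J$. Raising $x$ can only shrink the event in the numerator and increase the denominator. Hence $w/s$ does not increase. $\blacksquare$

### A.2 Proof of Lemma 4

For a candidate $i$, the event that $i$ wins and $i^+$ does not is exactly $\{i^+=n+1\}$. This is immediate for last success. For best choice, the last candidate always wins, and any candidate after a winner ties with it and also wins. Consequently,
$$
\mathbb E[p(\mathbf X,i^+)-p(\mathbf X,i)\mid U_i]=(w-s)(U_i).
$$

We may restrict attention to algorithms that accept only candidates, because accepting any other position has the same profit as accepting nothing. Let $i_1$ be the first candidate, or $n+1$ if there is none. Telescoping over the rejected candidates gives
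$$
h(\mathbf D)=\mathbb E\,p(\mathbf X,i_1)+\mathbb E\sum_{i\text{ seen and rejected by }h}(w-s)(U_i).
$$
Therefore
$$
\mathrm{Opt}(\mathbf D)\le\mathbb E\,p(\mathbf X,i_1)+\mathbb E\sum_i(w-s)^+(U_i).
$$
Since $A$ is closed, the candidates seen and rejected by $h_A$ are exactly those with $U_i\notin A$. Subtracting proves the first claim.

For the second claim, let $L$ be the last candidate. Then
$$
\mathrm{Late}(A)\le\mathbb E\sum_{i:\,U_i\notin A}s(U_i)=\Pr[L\text{ exists and }U_L\notin A]\le q(A).\qquad\blacksquare
$$

## B Proofs of Lemmas 5 and 7

### B.1 Proof of Lemma 5

Each of $s(u)$ and $w(u)$ has the form $\mu=\mathbb Ef(Y_1,\dots,Y_n)$ for a fixed function $f$ with values in $[0,1]$, obtained by averaging over the remaining order. Let $\hat\mu$ be the mean of $f$ under $\hat D_1\times\dots\times\hat D_n$.

Index the samples $Y_j^a$ by $a\in\mathbb Z_m$. Then
$$
\hat\mu=\frac1{m^n}\sum_{b\in\mathbb Z_m^n}\left(\frac1m\sum_{a\in\mathbb Z_m}f(Y_1^{a+b_1},\dots,Y_n^{a+b_n})\right).\tag{5}
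$$
Each inner average consists of $m$ i.i.d. terms in $[0,1]$ with mean $\mu$. By Jensen's inequality, for every real $\xi$,
$$
\mathbb Ee^{\xi m\hat\mu}\le\exp\bigl(m\mu(e^\xi-1)\bigr).
$$

If $\mu=0$, then $\hat\mu=0$ almost surely. Otherwise, Chernoff's method bounds $\Pr[\hat\mu\ge z]$ for $z\ge\mu$, and $\Pr[\hat\mu\le z]$ for $0\le z\le\mu$, by
$$
\exp\bigl(-m(z\ln(z/\mu)-z+\mu)\bigr)\le\exp\bigl(-m(\sqrt z-\sqrt\mu)^2\bigr).
$$
The last step uses $z\ln(z/\mu)\ge2z-2\sqrt{z\mu}$.

A deviation of $\hat\Delta$ by $y/\sqrt m$ in a given direction requires a one-sided deviation of $\sqrt{\hat s}$ or $\sqrt{\hat w}$ by $y/(2\sqrt m)$. Each has probability at most $e^{-y^2/4}$. $\blacksquare$

### B.2 Proof of Lemma 7

We use the bounds $ye^{-y^2/4}\le0.86$ and $y^2e^{-y^2/8}\le8/e$ for $y\ge0$.

For (2), assume $s>w$, and put $y=(\sqrt m\,\Delta-\theta)^+$. Lemma 5 gives
$$
\Delta\Pr[\hat\Delta\le\theta/\sqrt m]\le\frac{\theta+2ye^{-y^2/4}}{\sqrt m}\le\frac{3\theta}{\sqrt m}.
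$$
Now use $s-w\le2\sqrt s\,\Delta$.

For (3), assume $w>s$. Put $y=\sqrt m\,|\Delta|$ and $P=\Pr[\hat\Delta>\theta/\sqrt m]$. Lemma 5 gives
$$
P\le2e^{-(\theta+y)^2/4}\le2e^{-\theta^2/4}e^{-y^2/4}.
$$
The event defining $P$ also implies $\hat s>1/m$. Since $\mathbb E\hat s=s$, Markov's inequality gives $P\le ms$, and hence $P\le\sqrt{ms}\sqrt P$. Finally, $w-s=2y\sqrt{s/m}+y^2/m$. Therefore
$$
(w-s)P\le\sqrt{s/m}\,\bigl(2yP+y^2\sqrt P\bigr)\le\bigl(3.44+8\sqrt2/e\bigr)e^{-\theta^2/8}\sqrt{s/m}.
$$
The constant is less than $8$. $\blacksquare$

## C Computing the Tests

Membership in $A_k$ is decided by $k$ tests, each of which evaluates $s$ and $w$ for empirical distributions. Appendix A.1 expresses $s$ as a product. For last success,
$$
w(u)=\sum_{j\in R}\Pr[Y_j=1]\prod_{l\in R\setminus\{j\}}\Pr[Y_l\ne1].
$$

For best choice, let $F_l$ be the distribution function of $Y_l$. The next candidate has label $j$ and contributes to $w$ exactly when $Y_j>x$, the remaining values before it are below $x$, and those after it are at most $Y_j$. If the remaining order is known, then
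$$
w(u)=\sum_{j\in R}\ \prod_{l\in R\text{ before }j}\Pr[Y_l<x]\cdot\mathbb E\Bigl[\mathbf 1\{Y_j>x\}\prod_{l\in R\text{ after }j}F_l(Y_j)\Bigr].
$$
This covers the adversarial order, i.i.d., and forward-backward models. For random order, assigning independent uniform arrival times gives
$$
w(u)=\sum_{j\in R}\mathbb E\Bigl[\mathbf 1\{Y_j>x\}\int_0^1\prod_{l\in R\setminus\{j\}}\bigl(z\Pr[Y_l<x]+(1-z)F_l(Y_j)\bigr)\,dz\Bigr].
$$
The integrand is a polynomial in $z$ of degree less than $n$, and each empirical expectation has at most $T$ terms. Thus every test takes $\mathrm{poly}(n,T)$ arithmetic operations.

## D Proof of Corollary 8

Let $\zeta=\lfloor(t+1)/2\rfloor$. For $t\le2$, play $g_\zeta$. For $t\ge3$, simulate the learner of Theorem 2 on the first $\zeta-1$ samples with horizon $\zeta-1$. Let $h$ be the uniform mixture of the algorithms it plays. Then
$$
\mathbb E[\mathrm{Opt}(\mathbf D)-h(\mathbf D)]\le C/\sqrt{\zeta-1}.
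$$

Put $d=h(\mathbf D)-g_\zeta(\mathbf D)$, and let $\hat d$ be the average profit difference on the remaining $b=t-\zeta$ samples. Play $h$ if $\hat d>\eta$, where $\eta=\sqrt{2c\ln t/b}$. Otherwise, play $g_\zeta$.

Given the training data, the differences are independent and lie in $[-1,1]$. By Hoeffding's inequality, the probability of playing $h$ when $d<0$ is at most $e^{-b\eta^2/2}=t^{-c}$.

If we play $g_\zeta$, then $d\le\eta+|\hat d-d|$. The expected regret in round $t$ is therefore at most $C/\sqrt{\zeta-1}+\eta+1/\sqrt b$. Summing over $t$ proves the claim. $\blacksquare$

## E Proof of Lemma 9

Let $\mathbf D^\pm=\mathbf D^{\lambda_0\pm\varepsilon}$ for small $\varepsilon>0$, and let $R_\pm$ be the regrets on these instances. We bound $R_++R_-$. By conditioning on the learner's random seed, we may assume that it is deterministic.

Let $c>0$ be the jump in slope at the kink. Since $h(\mathbf D^\lambda)$ is affine in $\lambda$, every algorithm $h$ satisfies
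$$
\sum_\pm\bigl(\mathrm{Opt}(\mathbf D^\pm)-h(\mathbf D^\pm)\bigr)
\ge\mathrm{Opt}(\mathbf D^+)+\mathrm{Opt}(\mathbf D^-)-2\,\mathrm{Opt}(\mathbf D^{\lambda_0})\ge c\varepsilon.
$$
Let $P_\pm$ be the distributions of the learner's observations over all rounds. Summing the inequality above over the rounds and integrating against $\min\{P_+,P_-\}$ yields
$$
R_++R_-\ge c\varepsilon T\bigl(1-d_{\rm TV}(P_+,P_-)\bigr).\tag{6}
$$

By data processing, the KL divergence between the two distributions of $X_j$ is at most that between $\mathrm{Ber}(\lambda_0+\varepsilon)$ and $\mathrm{Ber}(\lambda_0-\varepsilon)$. This is at most $C_0\varepsilon^2$ for a constant $C_0$ and all small $\varepsilon$. Let $N$ be the number of rounds in which $X_j$ is observed. The chain rule gives
$$
\mathrm{KL}(P_+\|P_-)\le C_0\varepsilon^2\,\mathbb E_+N.
$$
By Pinsker's inequality and (6),
$$
\mathbb E_+N\le\frac1{2C_0\varepsilon^2}\quad\Longrightarrow\quad R_++R_-\ge\frac{c\varepsilon T}2.\tag{7}
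$$
Since $N\le T$ under either kind of feedback, choosing $\varepsilon=(2C_0T)^{-1/2}$ proves the first claim.

Now suppose that the kink is hidden. By finiteness and continuity, there is $\gamma>0$ such that, for all small $\varepsilon$, every deterministic algorithm that reaches position $j$ with positive probability loses at least $\gamma$ on $\mathbf D^+$. Under semi-bandit feedback, this gives $R_+\ge\gamma\,\mathbb E_+N$. Together with (7),
$$
R_++R_-\ge\min\left\{\frac{\gamma}{2C_0\varepsilon^2},\ \frac{c\varepsilon T}2\right\}.
$$
Taking $\varepsilon=T^{-1/3}$ proves the second claim. $\blacksquare$

## F Proof of Proposition 10

### F.1 A Unique Interior Maximizer

Suppose that $v$ has a unique maximizer $r$, with $1<r<n$. Let $X_1,\dots,X_{n-1}$ be distinct constants in $(0,1)$. Let $X_n$ take two further values, so that it has rank $r-1$ with probability $\lambda$ and rank $r+1$ otherwise.

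The $(r-1)$th and $r$th largest constants have expected profits
$$
\lambda+(1-\lambda)v_{r-1}\qquad\text{and}\qquad(1-\lambda)+\lambda v_{r+1},\tag{8}
$$
respectively. No other position can have rank $r$. Hence the optimum equals $1$ at $\lambda\in\{0,1\}$ and is less than $1$ in between, so there is a kink.

An algorithm that reaches position $n$ earns at most $\max\{v_{r-1},v_{r+1}\}$. For $\lambda\in(0,1)$, this is strictly less than the larger quantity in (8). The kink is therefore hidden.

### F.2 The Remaining Objectives

After applying $x\mapsto1-x$ if necessary, either rank $1$ is the unique maximizer of $v$, or $v$ has at least two maximizers. Let $M$ be the second-largest entry of $v$, counted with multiplicity. Our assumption on $v$ implies $M>0$. Call a rank $k$ *low* if $v_k<M$. A low rank exists because $\min_kv_k=0$.

**Step 1: Choosing two ranks.** We find $r<r'$ with $v_r=1$ and $v_{r'}=M$ such that each of the three blocks
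$$
\{1,\dots,r-1\},\qquad\{r+1,\dots,r'-1\},\qquad\{r'+1,\dots,n\}
$$
is empty or contains a low rank.

Start with the first two ranks that are not low. This choice works unless the third block is nonempty and contains no low rank. In that case, if some low rank exceeds $r$, replace $r'$ by $n$. Otherwise, all low ranks precede $r$. Then $r>1$, so $v$ has several maximizers, and $(n-1,n)$ works.

**Step 2: Making the last $n-2$ values costly to observe.** Fix $0<a<b<c<1$. We set $X_1=b$ and let $X_2$ take values in $\{a,c\}$.

Divide positions $3,\dots,n$ into three groups whose sizes match the three blocks. Their values will lie in $(c,1)$, $(a,b)$, and $(0,a)$, respectively. When $X_2=a$, the first two positions then have ranks $r$ and $r'$, and each group occupies its block.

Consider a group of size $k\ge1$, and suppose that the $e$th rank of its block is low. Give its members distinct *default* values so that the $i$th member is the $\min\{i,e\}$th largest among the first $i$ members. Give each member two further values, one above and one below all defaults of the group. Choose all these values distinct and inside the group's interval. Each member is uniform over its three values. Denote the resulting tuple $(D_3,\dots,D_n)$ by $\mu^0$.

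We claim that, under $\mu^0$, rejecting $X_2=a$ is strictly worse than accepting it. Accepting earns $M$, and no later position can earn more. Run any deterministic continuation on the sequence of default values. If it accepts nothing, it earns $0<M$ on that sequence. Otherwise, suppose that it accepts the $i$th member of a group. Since
$$
0\le e-\min\{i,e\}\le k-i,
$$
we can place exactly $e-\min\{i,e\}$ later members of that group above it and the others below it. This completion has positive probability and gives the accepted value a low rank. The claim follows.

We distinguish two cases.

- **Case A: $M=1$ and $r'>r+1$.** We will set $X_2=a$ with probability one.
- **Case B: $M<1$ or $r'=r+1$.** We will use both values of $X_2$.

In Case B, rejecting $X_2=c$ is also strictly worse than accepting it. Accepting gives rank $r$ and profit $1$. If $M<1$, every later position earns less. If $r'=r+1$, the later positions have the same ranks as when $X_2=a$, so the argument above applies.

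Now enlarge the set of permitted values of each $X_j$, $j\ge3$, by one new point in each of $(0,a)$, $(a,b)$, $(b,c)$, and $(c,1)$. Keep all points distinct. The tuples $\mu=(D_3,\dots,D_n)$ on these sets form a product of simplices.

By continuity, $\mu^0$ has a neighborhood $\mathcal N$ on which accepting $X_2$ remains strictly better than rejecting it, for each value of $X_2$ that we use. Choose $\mathcal N$ to be a product of convex, relatively open sets. For every $\mu\in\mathcal N$, all optimal algorithms stop by position $2$, and
$$
\mathrm{Opt}=\max\{\mathbb E\,p^v(\mathbf X,1),\ \mathbb E\,p^v(\mathbf X,2)\}.\tag{9}
$$

**Step 3: Making the first decision depend on the later distributions.** Define
$$
\alpha(\mu)=\mathbb E[p^v(\mathbf X,1)-p^v(\mathbf X,2)\mid X_2=a],
$$
$$
\beta(\mu)=\mathbb E[p^v(\mathbf X,2)-p^v(\mathbf X,1)\mid X_2=c].
$$
These are polynomials in $\mu$, affine in each $D_j$. If $\Pr[X_2=a]=\omega$, then the difference between the two terms of (9) is
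$$
f=\omega\alpha-(1-\omega)\beta.
$$
We choose $\omega$ so that $f$ takes both signs on $\mathcal N$. We use the fact that a polynomial that is not identically zero on a product of simplices is nonzero on a dense, relatively open subset.

*Case A.* Take $\omega=1$. Move a small amount of probability from each member of the middle group into $(c,1)$. Then $X_2$ keeps rank $r'$, while $X_1$ takes every rank in $\{r,\dots,r'-1\}$ with positive probability. One of these ranks is low, so $\alpha<0$. If we move the probability into $(0,a)$ instead, then $X_1$ keeps rank $r$, while $X_2$ takes every rank in $\{r+1,\dots,r'\}$. This gives $\alpha>0$.

*Case B.* We first show that $\alpha$ is not a constant multiple of $\beta$. Placing the last $n-2$ values deterministically in the four intervals realizes every pair
$$
(\alpha,\beta)=(v_k-v_l,\ v_j-v_{k+1}),\qquad1\le j\le k<l\le n.\tag{10}
$$
Taking $j=k$ and $l=k+1$ with $v_k\ne v_{k+1}$ shows that the multiple would have to be $1$. Taking $j=k=1$ would then give $v_2=\dots=v_n$. Taking $k=n-1$ and $l=n$ would give $v_1=\dots=v_{n-1}$. Since $n\ge3$, the vector $v$ would be constant, a contradiction.

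Next, we show that $\alpha\beta>0$ somewhere on $\mathcal N$. If $M<1$, then $\alpha(\mu^0)=1-M>0$ and $\beta(\mu^0)=1-v_{r+1}>0$. If $r'=r+1$, then $\mu^0$ lies on the face where no later value falls in $(a,c)$. On this face $\alpha=\beta$, and this polynomial is not identically zero, by (10) with $j=k$ and $l=k+1$. It is therefore nonzero at some point of the face in $\mathcal N$.

On a small neighborhood of such a point, $\beta$ has constant sign, and $\alpha/\beta$ is positive and nonconstant. Choose $\omega\in(0,1)$ so that $(1-\omega)/\omega$ lies strictly between two values of this ratio. Then $f$ takes both signs.

**Step 4: Extracting a segment.** Choose $\mu,\mu'\in\mathcal N$ with $f(\mu)>0>f(\mu')$. Change $\mu$ into $\mu'$ one distribution at a time. All intermediate tuples lie in $\mathcal N$. The value of $f$ at each of them is a nonzero polynomial in $(\mu,\mu')$, so after a small perturbation of the pair we may assume that none of these values vanishes.

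Some single change of a distribution $D_j$, with $j\ge3$, therefore reverses the sign of $f$. Along the corresponding segment, $f$ is affine and has an interior zero. By (9), this zero is a kink, and by Step 2 it is hidden. $\blacksquare$

## G Proof of Proposition 11

We use explore-then-commit, with an error analysis in the style of sparse sampling [15]. Accept nothing in the first $m=\lceil T^{2/3}\rceil$ rounds, and form $\hat D_1,\dots,\hat D_n$ from these complete observations.

For a prefix $u\in[0,1]^i$, let $z(u)$ be the expected profit of accepting position $i$, and let $c(u)$ be the optimal expected profit after rejecting it. Thus $c(u)=0$ if $i=n$, and otherwise
$$
c(u)=\mathbb E\max\{z(u,X_{i+1}),\ c(u,X_{i+1})\}.
$$
Define $\hat z$ and $\hat c$ in the same way for the product of the empirical distributions, at every prefix $u$. In the remaining rounds, accept at the first prefix with $\hat z\ge\hat c$.

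By (5), $\mathbb E|\hat z(u)-z(u)|\le1/(2\sqrt m)$ for every fixed $u$. Let
$$
e_i=\sup_{u\in[0,1]^i}\mathbb E|\hat c(u)-c(u)|.
$$
On prefixes of length $i$, the functions $\hat z$ and $\hat c$ depend only on samples from $D_{i+1},\dots,D_n$. They are therefore independent of the samples from $D_i$.

In the recursion for a prefix of length $i-1$, replacing $\max\{\hat z,\hat c\}$ by $\max\{z,c\}$ thus causes an expected error of at most $e_i+1/(2\sqrt m)$. Replacing $\hat D_i$ by $D_i$ then adds at most $1/(2\sqrt m)$. Since $e_n=0$, we obtain $e_i\le(n-i)/\sqrt m$.

The loss of an algorithm relative to the optimum equals the expected sum of $|z-c|$ over its suboptimal decisions. At each such decision of our algorithm,
$$
|z-c|\le|\hat z-z|+|\hat c-c|.
$$
The current sequence is independent of the samples, so the expected loss per round is at most $n^2/\sqrt m$. The regret is therefore at most $m+n^2T/\sqrt m=O(n^2T^{2/3})$. $\blacksquare$
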